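\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{Short Proofs of the Minimax Bounds\\ for Combinatorial Prediction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ABL11} bounded the minimax regret of online linear optimization over the
worst subset of $\{0,1\}^d$, for three kinds of feedback and two normalizations
of the losses, and showed that exponential weights are suboptimal. We give a
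short, self-contained proof of these results. One rescaled square-root potential
gives all four upper bounds for the full information and semi-bandit games. In
the bandit game, a rational update of the weights removes the need for an
exploration distribution, and the lower bound reduces to translating a sine
function. The suboptimality of exponential weights reduces to a computation with
two experts. The resulting bounds match up to a constant in all six cases. In
particular, the factor $\sqrt{\log d}$ in the $L_2$ semi-bandit bound disappears.
\end{abstract}

\section{Introduction}

A combinatorial prediction game is specified by a set of actions
$\cS\subset\{0,1\}^d$ and a number of rounds $n$. In round $t$ the forecaster
draws $V_t\in\cS$ from a distribution $p_t$ that depends on its past actions and
observations. The adversary, who knows the past but not $V_t$, picks
$\ell_t\in[0,1]^d$, and the forecaster pays $\ell_t^TV_t$. It is then shown
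(1) the vector $\ell_t$ in the \emph{full information game};
(2) the products $\ell_{i,t}V_{i,t}$ in the \emph{semi-bandit game};
(3) the number $\ell_t^TV_t$ in the \emph{bandit game}. Its regret is
\[
\oR_n=\max_{u\in\cS}\ \E\sum_{t=1}^n\ell_t^T(V_t-u).
\]
Two classes of adversaries are considered.

\smallskip\noindent
{\bf $L_\infty$ assumption:} every $\ell_t\in[0,1]^d$ is allowed.

\noindent
{\bf $L_2$ assumption:} in addition, $\ell_t^Tv\le1$ for every $v\in\cS$.

\smallskip\noindent
For each game and each class, the quantity of interest is
\[
R_n=\max_{\cS\subset\{0,1\}^d}\ \inf_{\text{forecasters}}\ \sup_{\text{adversaries}}\oR_n .
\]

The main result of \citet{ABL11} consists of the bounds on $R_n$ in the first
two rows of Table~\ref{table:1}, together with a lower bound for {\sc exp2}, the
full information forecaster that uses
$p_t(v)\propto\exp(-\eta\sum_{s<t}\ell_s^Tv)$. We prove it in the following
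stronger form.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c|c|c|c}
 & \multicolumn{3}{c|}{$L_\infty$} & \multicolumn{3}{c}{$L_2$}\\ \hline
 & Full Info & Semi-Bandit & Bandit & Full Info & Semi-Bandit & Bandit\\ \hline
Lower bound (2011) & $d\sqrt n$ & $d\sqrt n$ & $d^{3/2}\sqrt n$
 & $\sqrt{dn}$ & $\sqrt{dn}$ & $\min(n,d\sqrt n)$\\
Upper bound (2011) & $d\sqrt n$ & $d\sqrt n$ & $d^{5/2}\sqrt n$
 & $\sqrt{dn}$ & $\sqrt{dn\log d}$ & $d^{3/2}\sqrt n$\\ \hline
Both bounds, here & $d\sqrt n$ & $d\sqrt n$ & $d\min(n,d\sqrt n)$
 & $\sqrt{dn}$ & $\mathbf{\sqrt{dn}}$ & $\min(n,d\sqrt n)$
\end{tabular}
\caption{The order of $R_n$ for $n\ge d\ge2$. To our knowledge the upper bound in
bold is new. The sharp bandit rates are due to \citet{DHK08}, \citet{BCK12},
\citet{CHK17} and \citet{Ito19}.}
\label{table:1}
\end{table}

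\begin{theorem}\label{th:main}
Let $n\ge d\ge2$. In each of the six cases, $R_n$ equals the entry in the last
row of Table~\ref{table:1}, up to universal constant factors. Moreover, there is
a set $\cS$ on which {\sc exp2}, for every $\eta\ge0$, has regret at least
$0.02\,d^{3/2}\sqrt n$ against some $L_\infty$ adversary.
\end{theorem}

The theorem is the union of Theorems \ref{th:semi}, \ref{th:bandit},
\ref{th:exp2}, \ref{th:lbfull} and \ref{th:lbbandit} below. The constant $0.02$,
and every other numerical constant that \citet{ABL11} state for $R_n$, is
recovered in Appendix~\ref{app}. We do not revisit their separate table of upper
bounds for individual forecasters. The existing proofs are technical in four
places, and in each place we change the construction so that the technical step
is not needed.

\begin{itemize}
\item \emph{Semi-bandit upper bounds.} The known proof under the $L_2$
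assumption goes through a family of power potentials, their conjugates, and an
exponent tuned to $d$. We use one potential for both assumptions, and analyze it
with the inequality $2ab\le a^2+b^2$.
\item \emph{Bandit upper bounds.} The known proofs construct an exploration
distribution from a barycentric spanner, John's theorem or an optimal design,
mix it in, and use it to bound the loss estimates. We do none of this. Two
moments of the estimate suffice.
\item \emph{Lower bound for {\sc exp2}.} The original proof rests on an
inequality for sums of squared binomial coefficients, obtained from Stirling's
formula and a numerical check of $10^6$ cases. On our action set no such sum
appears.
\item \emph{Bandit lower bounds.} The known proofs under the $L_\infty$
assumption either estimate Kullback--Leibler divergences between sums of binary
variables, or use Gaussian losses and then control the effect of clipping them.
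Our losses are bounded from the start, and the estimate takes one line.
\end{itemize}
Lemma~\ref{lem:md}, Theorem~\ref{th:lbfull} and Lemma~\ref{lem:assouad} are
standard, and we include their proofs for completeness. References serve only to
give credit: no proof below relies on one.

\paragraph{Notation.}
We write $\Conv(\cS)$ for the convex hull of $\cS$, and $\E_t$ for the
expectation over the draw of $V_t$, given the past and $\ell_t$.

\section{Combinatorial learning by mirror descent}

For a convex function $F$ that is differentiable at $w$, let
$D_F(u,w)=F(u)-F(w)-(u-w)^T\nabla F(w)\ge0$. Given a convex set $K$ in the domain
of $F$, a point $w_1\in K$ and vectors $\tl_t$, mirror descent
\citep{NY83,BT03} is the recursion
\begin{equation}\label{eq:md}
w_{t+1}\in\argmin_{w\in K}\ \big\{\tl_t^Tw+D_F(w,w_t)\big\}.
\end{equation}

\begin{lemma}\label{lem:md}
If $F$ is differentiable at $w_1,\dots,w_{n+1}$, then for every $u\in K$,
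\[
\sum_{t=1}^n\tl_t^T(w_t-u)\le D_F(u,w_1)+\sum_{t=1}^n\delta_t,
\qquad\text{where}\quad
\delta_t=\tl_t^T(w_t-w_{t+1})-D_F(w_{t+1},w_t).
\]
\end{lemma}

\begin{proof}
The objective $G$ in \eqref{eq:md} differs from $F$ by an affine function, and
$(u-w_{t+1})^T\nabla G(w_{t+1})\ge0$ by optimality. Hence
$G(u)-G(w_{t+1})\ge D_F(u,w_{t+1})$. This rearranges to
$\tl_t^T(w_t-u)\le D_F(u,w_t)-D_F(u,w_{t+1})+\delta_t$. Sum over $t$.
\end{proof}

The forecaster {\sc cleb} of \citet{ABL11} is \eqref{eq:md} written in two
steps. Their general bound for it (their Theorem~2) follows from the lemma,
because the definition of the conjugate $F^*$ gives, with $\theta=\nabla F(w_t)$,
\[
\delta_t\le F^*(\theta-\tl_t)-F^*(\theta)+\tl_t^Tw_t=D_{F^*}(\theta-\tl_t,\theta).
\]
We will have no further use for conjugates.

\section{Full Information and Semi-Bandit Games}

A semi-bandit forecaster can also be run with full information, so we only treat
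the semi-bandit game. The potential $-\sum_i\sqrt{w_i}$ comes from \citet{AB10}
and \citet{ABL11}. \citet{ABL14} showed that it gives regret $\sqrt{8dBn}$ when
every action has exactly $B$ ones. We obtain the same bound whenever every action
has \emph{loss} at most $B$, by measuring each coordinate on its own scale.

Delete the coordinates that no action uses, and let $z$ maximize $\prod_iw_i$
over $K=\Conv(\cS)$. Then all $z_i$ are positive, and the first-order condition
for $\sum_i\log w_i$ reads
\begin{equation}\label{eq:center}
\sum_{i=1}^d\frac{u_i}{z_i}\le d\qquad\text{for all }u\in K.
\end{equation}
This is the diagonal case of an argument of \citet{KW60}. For $\eta>0$ define
\[
F(w)=-\frac2\eta\sum_{i=1}^d\sqrt{\frac{w_i}{z_i}},
\qquad\text{so that}\qquad
D_F(u,w)=\sum_{i=1}^d\frac{(\sqrt{u_i}-\sqrt{w_i})^2}{\eta\sqrt{z_iw_i}} .
\]
The forecaster starts at $w_1=z$. In round $t$ it draws $V_t$ with mean $w_t$,
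sets $\tl_{i,t}=\ell_{i,t}V_{i,t}/w_{i,t}$, and applies \eqref{eq:md}. The
minimizer exists by compactness. Its coordinates are positive, since at a point
with a zero coordinate the objective has slope $-\infty$ in the direction of $z$.

\begin{theorem}[Semi-bandit, $L_\infty$ and $L_2$]\label{th:semi}
If $\ell_t\in[0,1]^d$ and $\ell_t^Tv\le B$ for all $t$ and all $v\in\cS$, then
\[
\oR_n\le\frac{2d}\eta+\eta nB .
\]
With the best $\eta$, this is $d\sqrt{8n}$ under the $L_\infty$ assumption
($B=d$) and $\sqrt{8dn}$ under the $L_2$ assumption ($B=1$).
\end{theorem}

\begin{proof}
Since $\E_t\,\tl_t^T(w_t-u)=\ell_t^T(w_t-u)=\E_t\,\ell_t^T(V_t-u)$, it is enough to
bound the terms in Lemma~\ref{lem:md}. By \eqref{eq:center},
\[
D_F(u,z)\le\sum_{i=1}^d\frac{u_i+z_i}{\eta z_i}\le\frac{2d}\eta .
\]
Next, for $x,y\ge0$ and $w,c>0$,
\[
x(w-y)\le2x\sqrt w\,(\sqrt w-\sqrt y)\le\frac{(\sqrt w-\sqrt y)^2}c+cwx^2 .
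\]
Take $x=\tl_{i,t}$, $w=w_{i,t}$, $y=w_{i,t+1}$, $c=\eta\sqrt{z_iw_{i,t}}$, and sum
over $i$. As $\E_t\,w_{i,t}\tl_{i,t}^2=\ell_{i,t}^2\le\ell_{i,t}$, we get
\[
\E_t\,\delta_t\le\eta\sum_{i=1}^d\sqrt{z_iw_{i,t}}\;\ell_{i,t}
\le\eta\,\ell_t^T\frac{z+w_t}2\le\eta B. \qedhere
\]
\end{proof}

\section{Bandit Game}

The loss estimate of \citet{DHK08} can be large and negative, which is dangerous
for exponential weights. They therefore add forced exploration. \citet{BCK12}
reached the optimal rate by taking the exploration distribution from John's
theorem. The forecaster of Figure~\ref{fig:bandit} instead replaces $e^{-x}$ by
$1/(1+x+x^2)$. This function is bounded on the whole line, and the expectation of
its reciprocal involves only two moments. A factor $1+b_t(v)$ then cancels the
second moment.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
Parameter: $\eta>0$. Let $p_1$ be uniform on $\cS$. In round $t$:
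\begin{itemize}
\item[(a)] Draw $V_t\sim p_t$ and observe $\ell_t^TV_t$.
\item[(b)] Let $P_t^+$ be the pseudo-inverse of $P_t=\sum_vp_t(v)\,vv^T$. For
$v\in\cS$ put
\[
X_t(v)=\eta\,v^TP_t^+V_t\,(V_t^T\ell_t),\qquad b_t(v)=\eta^2\,v^TP_t^+v,\qquad
M_t(v)=\frac{1+b_t(v)}{1+X_t(v)+X_t(v)^2}.
\]
\item[(c)] Set $p_{t+1}(v)=p_t(v)M_t(v)/Z_t$, where $Z_t=\sum_vp_t(v)M_t(v)$.
\end{itemize}
\end{minipage}}
\caption{A bandit forecaster without an exploration distribution.}
\label{fig:bandit}
\end{figure}

Both ingredients have precedents. Polynomial substitutes for the exponential
appear in \citet{CMS07} and \citet{Cat12}. Variance bonuses were used for
high-probability bounds by \citet{ACFS02}, \citet{Bar08} and \citet{ZL22}, and
together with clipped estimates by \citet{ZIL25}. The point here is that the two
ingredients combined make the exploration distribution unnecessary.

\begin{theorem}[Bandit, $L_\infty$ and $L_2$]\label{th:bandit}
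Under the $L_2$ assumption, for every $\eta>0$, the forecaster of
Figure~\ref{fig:bandit} satisfies
\[
\oR_n\le\frac{\log|\cS|}\eta+\frac53\,\eta nd .
\]
Hence $R_n\le\min(n,d\sqrt{5n})$ under the $L_2$ assumption, and
$R_n\le d\min(n,d\sqrt{5n})$ under the $L_\infty$ assumption.
\end{theorem}

\begin{proof}
All weights stay positive, so the range of $P_t$ contains $\cS$ and
$v^TP_t^+P_t=v^T$ for $v\in\cS$. Using $\E_tV_tV_t^T=P_t$ and
$(V_t^T\ell_t)^2\le1$, we obtain
\[
\E_tX_t(v)=\eta\,\ell_t^Tv,\qquad \E_tX_t(v)^2\le b_t(v),\qquad
\sum_vp_t(v)b_t(v)=\eta^2\,\Tr(P_t^+P_t)\le\eta^2d .
\]
Fix $u\in\cS$. Since $\ell_t^Tu\ge0$,
\begin{equation}\label{eq:inv}
\E_t\frac1{M_t(u)}\le\frac{1+\eta\,\ell_t^Tu+b_t(u)}{1+b_t(u)}\le1+\eta\,\ell_t^Tu .
\end{equation}
For real $x$ we have $1+x+x^2\ge\max(3x,\frac34)$. Thus, for $b\ge0$,
\[
\frac{1+b}{1+x+x^2}=1-x+\frac{x^3+b}{1+x+x^2}\le1-x+\frac{x^2+4b}3,
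\]
and averaging over $v\sim p_t$ gives
\begin{equation}\label{eq:Z}
\E_tZ_t\le1-\eta\,\E_t\,\ell_t^TV_t+\tfrac53\eta^2d .
\end{equation}
Finally, $-\log y\ge1-y$ yields
\[
\log|\cS|\ge\log\frac{p_{n+1}(u)}{p_1(u)}=\sum_{t=1}^n\log\frac{M_t(u)}{Z_t}
\ge\sum_{t=1}^n\Big(2-\frac1{M_t(u)}-Z_t\Big).
\]
Taking expectations and inserting \eqref{eq:inv} and \eqref{eq:Z} proves the
first claim. As $|\cS|\le2^d$, the best $\eta$ gives
$\oR_n\le2d\sqrt{(5/3)n\log2}\le d\sqrt{5n}$, and $\oR_n\le n$ is trivial. Under the
$L_\infty$ assumption, divide the losses by $d$.
\end{proof}

\section{Lower Bounds}

We begin with {\sc exp2}. As in \citet{ABL11}, constant losses defeat a small
learning rate and alternating losses defeat a large one. We drop the cardinality
constraint from their action set. The set becomes a product of two-point sets,
and {\sc exp2} treats the factors independently, as \citet{PS19} observed for the
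hypercube.

\begin{theorem}[{\sc exp2}, $L_\infty$]\label{th:exp2}
Let $n\ge d\ge3$ and $k=\lfloor d/3\rfloor$. There is a set
$\cS\subset\{0,1\}^d$ on which {\sc exp2}, for every $\eta\ge0$, has
$\oR_n\ge k^{3/2}\sqrt n/8$ against some $L_\infty$ adversary.
\end{theorem}

\begin{proof}
Set aside two disjoint blocks of $k$ coordinates, and call the other coordinates
free. An action consists of exactly one of the two blocks and any subset of the
free coordinates. Exponential weights factorize, so under $p_t$ the block and the
individual free coordinates are chosen independently. Losses not specified below
are zero.

Suppose that $\eta\le2/\sqrt{kn}$. In every round, put loss
$\eps=\frac12\sqrt{k/n}$ on the first $k$ free coordinates. Since
$\eta\eps n\le1$, each of them is selected with probability
$1/(1+e^{\eta\eps(t-1)})\ge1/4$. Some action has no loss, so
$\oR_n\ge kn\eps/4=k^{3/2}\sqrt n/8$.

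Suppose that $\eta>2/\sqrt{kn}$. Put loss $1$ on the coordinates of the first
block in odd rounds, and on those of the second block in even rounds. The
forecaster selects the charged block with probability $1/2$ in odd rounds, and
with probability $1/(1+e^{-\eta k})=(1+\tau)/2$ in even rounds, where
$\tau=\tanh(\eta k/2)\ge\tanh\sqrt{k/n}\ge\frac12\sqrt{k/n}$. Comparing with the
second block,
\[
\oR_n\ge\frac{kn}2-k\Big(1-\frac\tau2\Big)\Big\lfloor\frac n2\Big\rfloor
\ge\frac{kn\tau}4\ge\frac{k^{3/2}\sqrt n}8 . \qedhere
\]
\end{proof}

The minimax lower bounds all use the same action set as \citet{ABL11}. Form
$m=\lfloor d/2\rfloor\ge d/3$ disjoint pairs of coordinates, and let $\cS_0$
consist of the $2^m$ actions that select one coordinate from each pair. For full
information we use the classical coin-tossing argument \citep[Chapter~3]{CL06}.

\begin{theorem}[Full information and semi-bandit]\label{th:lbfull}
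Let $n\ge d\ge2$. On $\cS_0$, even with full information, every forecaster has
regret at least $d\sqrt n/11$ against some $L_\infty$ adversary, and at least
$\sqrt{dn}/8$ against some $L_2$ adversary.
\end{theorem}

\begin{proof}
To \emph{toss} a pair is to put loss $1$ on one of its coordinates, chosen by a
fair coin. Toss each pair in $k$ rounds fixed in advance, and let all other
losses be zero. Every forecaster loses $mk/2$ on average. The best action in
hindsight loses $m(k-\E|W|)/2$ on average, where $W$ is a sum of $k$ independent
signs. H\"older's inequality gives
$\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\sqrt{k/3}$. So some fixed loss sequence
forces $\oR_n\ge m\sqrt{k/12}$. Under the $L_\infty$ assumption take $k=n$. Under
the $L_2$ assumption toss at most one pair per round, with
$k=\lfloor n/m\rfloor\ge2n/(3m)$.
\end{proof}

For the bandit game we use the method of \citet{Ass83} in its Hellinger form; see
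\citet[Chapter~2]{Tsy09}, and \citet{JEA25} for a recent sequential use. For
$v,\alpha\in\cS_0$, let $H(v,\alpha)$ be the number of pairs on which they differ.

\begin{lemma}\label{lem:assouad}
For each $\alpha\in\cS_0$, consider an adversary with i.i.d.\ loss vectors under
which $\ell_t^Tv$ has density $f_{\alpha,v}$ with respect to a fixed measure.
Let $\Delta>0$, and suppose that for all $v,\alpha,\beta\in\cS_0$ with
$H(\alpha,\beta)=1$,
\[
\E_\alpha\,\ell_t^T(v-\alpha)=\Delta\,H(v,\alpha)
\qquad\text{and}\qquad
\big\|\sqrt{f_{\alpha,v}}-\sqrt{f_{\beta,v}}\big\|_2\le\frac1{2\sqrt n}.
\]
Then every bandit forecaster has $\oR_n\ge\Delta mn/4$ against one of these
adversaries.
\end{lemma}

\begin{proof}
The history $(v_1,y_1,\dots,v_n,y_n)$ of actions and observations has density
$Q_\alpha=\prod_tp_t(v_t)f_{\alpha,v_t}(y_t)$, where $p_t$ is a function of the
earlier history only. Let $\alpha$ and $\beta$ differ on pair $i$ alone. By
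assumption $\int\sqrt{f_{\alpha,v}f_{\beta,v}}\ge1-\frac1{8n}$ for every $v$.
Integrating from the last round to the first gives
$\int\sqrt{Q_\alpha Q_\beta}\ge(1-\frac1{8n})^n\ge\frac78$. By Cauchy--Schwarz,
\[
\tfrac12\int|Q_\alpha-Q_\beta|\le\big\|\sqrt{Q_\alpha}-\sqrt{Q_\beta}\big\|_2\le\tfrac12 .
\]
On pair $i$, the action $V_t$ differs from exactly one of $\alpha$ and $\beta$.
Therefore
\[
\P_\alpha(V_t\text{ differs from }\alpha\text{ on pair }i)
+\P_\beta(V_t\text{ differs from }\beta\text{ on pair }i)\ge\tfrac12 .
\]
Summing over $i$ and $t$, the average over $\alpha$ of
$\Delta\sum_t\E_\alpha H(V_t,\alpha)$ is at least $\Delta mn/4$.
\end{proof}

The idea of adding the same noise to all coordinates is due to \citet{CHK17}.
Their noise is Gaussian and must be clipped, at the cost of a factor
$\sqrt{\log n}$. \citet{Ito19} removed this factor by analyzing sums of correlated
binary losses. Bounded noise is ruled out in a Kullback--Leibler argument, since
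its translates are at infinite divergence from each other. In
Lemma~\ref{lem:assouad} it causes no difficulty. We take the squared sine, the
classical density of least Fisher information on an interval
\citep[see][]{Bic81}.

\begin{theorem}[Bandit]\label{th:lbbandit}
Let $d\ge2$. In the bandit game, $R_n\ge d\min(n,d\sqrt n)/240$ under the
$L_\infty$ assumption, and $R_n\ge\min(n,d\sqrt n)/80$ under the $L_2$ assumption.
\end{theorem}

\begin{proof}
Let $\eps=m/(m+2\pi\sqrt n)$ and $a=m(1-\eps)=2\pi\eps\sqrt n$. Let
$g(x)=\sqrt{2/a}\,\sin(\pi x/a)$ on $[0,a]$ and $g=0$ elsewhere. The
$\alpha$-adversary draws independent variables $\xi_t$ with density $g^2$ and
plays
\[
\ell_{j,t}=\xi_t/m+\eps(1-\alpha_j)\in[0,1],\qquad j=1,\dots,d .
\]
Then $\ell_t^Tv=\xi_t+\eps H(v,\alpha)$, so changing one pair of $\alpha$
translates the observation by $\pm\eps$. The function $g$ is Lipschitz on $\R$,
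hence
\[
\|g(\cdot+\eps)-g\|_2=\Big\|\int_0^\eps g'(\cdot+s)\,ds\Big\|_2
\le\eps\|g'\|_2=\frac{\pi\eps}a=\frac1{2\sqrt n}.
\]
Lemma~\ref{lem:assouad} gives $R_n\ge\eps mn/4$ under the $L_\infty$ assumption.
Dividing the losses by $m$ gives $R_n\ge\eps n/4$ under the $L_2$ assumption. It
remains to use $m\ge d/3$ and
\begin{equation}\label{eq:eps}
\eps n\ge\frac{dn}{d+6\pi\sqrt n}\ge\frac{\min(n,d\sqrt n)}{20}.
\end{equation}
\end{proof}

\appendix

\section{Numerical constants}\label{app}

This appendix is not needed for the orders of magnitude. It recovers the explicit
constants of \citet{ABL11} for all $n\ge d\ge2$. (For $d=1$ one action is always
optimal, so $R_n=0$.) Three of them require no work. Theorem~\ref{th:lbfull}
improves on their lower bounds $0.008\,d\sqrt n$ and $0.05\sqrt{dn}$, and
Theorem~\ref{th:semi} improves on their $L_2$ semi-bandit bound
$\sqrt{2e\,dn\log(ed)}$.

\paragraph{The upper bounds $d\sqrt{2n}$ and $\sqrt{2dn\log2}$.}
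As they do, take $F(w)=\frac1\eta\sum_i(w_i\log w_i-w_i)$ and let $w_1$ minimize
$F$ on $K$. The iterates are positive for the same reason as before. In
Lemma~\ref{lem:md} we have $D_F(u,w_1)\le F(u)-F(w_1)\le d/\eta$. Maximizing
$\delta_t$ over each coordinate of $w_{t+1}$ gives
\[
\delta_t\le\frac1\eta\sum_iw_{i,t}\big(e^{-\eta\tl_{i,t}}-1+\eta\tl_{i,t}\big)
\le\frac\eta2\sum_iw_{i,t}\tl_{i,t}^2 .
\]
In the $L_\infty$ semi-bandit game, and hence with full information, this yields
$\oR_n\le d/\eta+\eta nd/2$, whose minimum is $d\sqrt{2n}$. In the $L_2$ full
information game, run the same recursion on the simplex of distributions over
$\cS$, with the true losses $(\ell_t^Tv)_{v\in\cS}$. Then
$D_F(u,w_1)\le(\log|\cS|)/\eta$ and $\delta_t\le\eta/2$, which yields
$\sqrt{2dn\log2}$.

\paragraph{The lower bound $0.02\,d^{3/2}\sqrt n$ for {\sc exp2}.}
If $d\ge20$, then $k\ge0.3\,d$ in Theorem~\ref{th:exp2}, and $0.3^{3/2}/8>0.02$.
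If $d<20$, use Theorem~\ref{th:lbfull} and $1/(11\sqrt{20})>0.02$.

\paragraph{The $L_\infty$ bandit lower bound $0.01\,d^{3/2}\sqrt n$.}
If $d\ge9$, then $d+6\pi\sqrt n\le(1+2\pi)\sqrt{dn}$, and \eqref{eq:eps} gives
$\eps mn/4\ge d^{3/2}\sqrt n/88$. If $d<9$, use Theorem~\ref{th:lbfull}.

\paragraph{The $L_2$ bandit lower bound $0.05\min(n,d\sqrt n)$.}
If $d\le5$, use Theorem~\ref{th:lbfull}. If $d\ge6$, we charge a single
coordinate per round, following \citet{DHK08} and \citet{ABL11}. Let
$\eps=m/\sqrt{m^2+4n}$. The $\alpha$-adversary picks a uniformly random pair. It
puts loss $1$ on the coordinate of that pair avoided by $\alpha$ with probability
$(1+\eps)/2$, and on the other coordinate otherwise. Then $\ell_t^Tv$ is Bernoulli
with mean $\frac{1-\eps}2+\frac\eps mH(v,\alpha)$. For $|2p-1|\le\eps$, the curve
$p\mapsto(\sqrt p,\sqrt{1-p})$ has speed at most $1/\sqrt{1-\eps^2}$. Since
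$\eps/(m\sqrt{1-\eps^2})=1/(2\sqrt n)$, Lemma~\ref{lem:assouad} applies with
$\Delta=\eps/m$. Using $m\ge3d/7$, we conclude that
\[
R_n\ge\frac{\eps n}4=\frac14\Big(\frac1{n^2}+\frac4{m^2n}\Big)^{-1/2}
\ge\frac3{4\sqrt{205}}\min(n,d\sqrt n)\ge0.05\min(n,d\sqrt n).
\]

\end{document}
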